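# Counting the factorizations of generic and finite-order rotations into positive definite matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every rotation is a product of five symmetric positive definite matrices, and the factors are far from unique. We ask when two factorizations of the same rotation into $k$ factors can be deformed into one another. For rotations of finite order we classify the factorizations up to deformation and orthogonal change of basis: the classes correspond to the choices of rotation angles that satisfy explicit inequalities. The same rule counts the connected components of the space of factorizations of almost every rotation. For even $k\ge6$ and dimension $n\ge3$, almost every rotation has exactly three components, one more than the fundamental group accounts for. For each odd $k\ge5$ the number of components is unbounded: in dimension $4q^2+2$ it is at least $2^{q-1}$ on a nonempty open set of rotations. In even dimension $n\ge4$, the five-factor factorizations of $-I$ form exactly two classes, which we exhibit. The proofs use Higgs bundles to convert factorizations into polynomial matrices.

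## 1 Introduction

Call a real symmetric positive definite matrix *positive*. Ballantine [6] showed that every real matrix with positive determinant is a product of five positive ones, and that $-I$ needs all five. Abdelgalil and Georgiou [1] read such a product as a schedule of gradient flows. They construct schedules for a rotation one invariant plane at a time, and point out that the factors can be chosen with considerable freedom. They also apply these factorizations to controllability [2] and study a nonlinear version [3].

Our question is whether that freedom comes in one piece. For $\Theta\in\mathrm{SO}(n)$, let
$$
\mathcal F_k(\Theta)=\{(\Phi_1,\dots,\Phi_k)\in \mathrm{Sym}^+(n)^k:\ \Phi_1\cdots\Phi_k=\Theta\},
$$
where $\mathrm{Sym}^+(n)$ denotes the positive matrices. *How many connected components does $\mathcal F_k(\Theta)$ have?* A procedure that tunes a schedule continuously, keeping its length and its net effect, cannot leave the component in which it starts. The centralizer $Z(\Theta)$ of $\Theta$ in $\mathrm O(n)$ permutes the components by change of basis, and we call its orbits *classes*. For generic $\Theta$, classes and components coincide.

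There is one evident invariant. Running the flows in succession traces a path from $I$ to $\Theta$ in $\mathrm{GL}^+(n)$, and for $n\ge3$ there are two homotopy classes of such paths. One might therefore expect two components once $k$ is large. We show instead that, for $n\ge3$ and every even $k\ge6$, almost every rotation has exactly three. For every odd $k\ge5$, including Ballantine's five, there is no bound independent of $n$. Both statements follow from a single counting rule, valid for all $n\ge2$ and $k\ge3$. The rule counts classes for every rotation of finite order, and components for an open dense set of rotations of full measure.

Our approach views each factor as a point symmetry of $\mathrm{Sym}^+(n)$, so that a factorization becomes a representation of a Fuchsian group. The closest earlier work concerns spaces of such representations. Marché and Wolff [20] study six half-turns of the hyperbolic plane with trivial product, find three components, and relate them to Goldman's components in genus two [14]. This is essentially our case $n=2$, $k=6$, $\Theta=\pm I$. Mondello [22] treats $\mathrm{PSL}(2,\mathbb R)$ with prescribed boundary holonomy. In higher rank, Hitchin [18] used Higgs bundles to count components for closed surfaces, and found the extra components that contain symmetric powers of Fuchsian representations. Our count for $\pm I$ is the analogue of his theorem. Distinguished components for orbifolds and punctured surfaces are studied in [4, 19, 26]. We have found no earlier count of the components of $\mathcal F_k(\Theta)$ for general $n$.

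Section 2 passes from factorizations to Higgs bundles. Section 3 attaches a vector of indices to each factorization. Section 4 proves the counting rule, Section 5 evaluates it, and Section 6 closes with remarks. Throughout,
$$
n\ge 2,\qquad k\ge3,\qquad b=\tfrac k2-1,\qquad m=\lfloor n/2\rfloor .
$$

## 2 From positive factors to Higgs bundles

### 2.1 Point symmetries

Extend $G=\mathrm{GL}(n,\mathbb R)$ to $\hat G=G\sqcup G\vartheta$ by the rules $\vartheta^2=1$ and $\vartheta g\vartheta=g^{-\top}$. This group acts on $\mathrm{Sym}^+(n)$ by $g\cdot\Sigma=g\Sigma g^\top$ and $\vartheta\cdot\Sigma=\Sigma^{-1}$. The action preserves the affine-invariant metric, which has nonpositive curvature. The stabilizer of $I$ is $\hat O=\mathrm O(n)\times\{1,\vartheta\}$.

For positive $H$, the involution
$$
s_H=H\vartheta=H^{1/2}\vartheta H^{-1/2}
$$
has $H$ as its only fixed point, and $gs_Hg^{-1}=s_{g\cdot H}$. Put $H_i=\Phi_i$ for odd $i$ and $H_i=\Phi_i^{-1}$ for even $i$. Then $\Phi_1\cdots\Phi_k=\Theta$ becomes
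$$
s_{H_1}\cdots s_{H_k}=\Theta\vartheta^k. \tag{1}
$$
Let $\mathcal R$ be the space of tuples $(H_1,\dots,H_k)$ for which the two sides of (1) are $G$-conjugate, taken modulo $G$. Normalizing $H_1=I$ identifies $\mathcal R$ with a subspace of the metrizable space $\mathrm{Sym}^+(n)^{k-1}/\mathrm O(n)$.

**Lemma 1.** *The following hold:*

*i) Elements of $\hat O$ that are $G$-conjugate are $\mathrm O(n)$-conjugate.*

*ii) The components of $\mathcal R$ are open, and correspond bijectively to the classes in $\mathcal F_k(\Theta)$.*

*Proof.* i) Let $g\kappa g^{-1}=\kappa'$ with $\kappa,\kappa'\in\hat O$, and write $g=PU$ with $P$ positive and $U$ orthogonal. Then $P(U\kappa U^{-1})=(\kappa'P\kappa'^{-1})\kappa'$. By uniqueness of the polar decomposition, $U\kappa U^{-1}=\kappa'$ and $P$ commutes with $\kappa'$. So do all real powers of $P$.

ii) Let $C$ be the centralizer of $\Theta\vartheta^k$ in $G$. The tuples defining $\mathcal R$ form a homogeneous bundle over $G/C$ with fiber $\mathcal F_k(\Theta)$, so $\mathcal R\cong\mathcal F_k(\Theta)/C$. By the proof of i), $C$ is generated by its identity component and $Z(\Theta)$. Finally, $\mathcal F_k(\Theta)$ is semialgebraic, so its components are open. ∎

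### 2.2 A Riemann surface

Until the end of Section 3, $\Theta$ has finite order. Fix an even $N\ge4$ with $\Theta^N=I$. Give the $z$-sphere cone points of order $2$ at the roots of $z^k-1$, and one of order $N$ at $\infty$. This orbifold is hyperbolic, since $b>1/N$. It is therefore the quotient of the disc $\mathbb D$ by a Fuchsian group
$$
\Gamma=\langle\gamma_1,\dots,\gamma_k\mid \gamma_i^2=\gamma_\infty^N=1\rangle,\qquad \gamma_\infty=\gamma_1\cdots\gamma_k .
$$
Write $x_i$ and $x_\infty$ for the fixed points of $\gamma_i$ and $\gamma_\infty$. Each tuple representing a point of $\mathcal R$ defines a homomorphism $\rho:\Gamma\to\hat G$ by $\rho(\gamma_i)=s_{H_i}$.

Let $\varepsilon:\Gamma\to\{\pm1\}$ send every $\gamma_i$ to $-1$. Choose a torsion-free normal subgroup $\Gamma_0$ of finite index in $\Gamma$, contained in $\ker\varepsilon$. The finite group $\Delta=\Gamma/\Gamma_0$ acts on the compact Riemann surface $X=\mathbb D/\Gamma_0$, with quotient map $z$. Let $D$ be the reduced fiber over $\infty$.

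The function $\sqrt{z^k-1}$ is meromorphic on $\mathbb D$ and changes sign under each $\gamma_i$. Hence
$$
\omega=\frac{dz}{\sqrt{z^k-1}}
$$
is a form on $X$ with $\gamma^*\omega=\varepsilon(\gamma)\omega$. It has no zeros or poles off $D$. In a local coordinate with $z=\zeta^{-N}$, one sees that it vanishes to order $Nb-1$ along $D$.

### 2.3 Symmetric pairs

A *Higgs bundle* on $X$ is a holomorphic vector bundle $V$, here always of degree zero, together with $\varphi\in H^0(\operatorname{End}V\otimes K_X)$. It is *stable* if every proper nonzero $\varphi$-invariant subbundle has negative degree. It is *polystable* if it is a direct sum of stable ones. In that case no invariant subbundle has positive degree, and every holomorphic endomorphism commuting with $\varphi$ has constant rank. We use three standard results.

**(H1)** [9, 10, 16] A semisimple representation $\Gamma_0\to G$ admits equivariant harmonic maps $\Sigma:\mathbb D\to\mathrm{Sym}^+(n)$. These minimize energy. Any two are at constant distance, and the geodesic homotopy between them consists of harmonic maps. Put $u=\Sigma^{1/2}$ and split $u^{-1}du=A+\psi$ into skew and symmetric parts. Then $(d+A)^{0,1}$ and $\varphi=\psi^{1,0}$ define a polystable Higgs bundle on $X$.

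**(H2)** [17, 24] A stable Higgs bundle has a Hermitian metric, unique up to scale, whose Chern connection $\nabla$ satisfies $F_\nabla+[\varphi,\varphi^*]=0$. The connections $\nabla^\pm=\nabla\pm(\varphi+\varphi^*)$ are then flat, and the metric is harmonic for them.

**(H3)** [25, 12] These constructions give a homeomorphism between the moduli spaces of polystable Higgs bundles and of semisimple complex representations. In particular, if polystable Higgs bundles converge smoothly to a polystable one, the characters of the corresponding representations converge. Stability is an open condition, and is Zariski open in algebraic families.

A *symmetric pair* is a Higgs bundle $(V,\varphi)$ of rank $n$, equipped with a lift of the action of $\Delta$ to $V$ and an invariant nondegenerate holomorphic symmetric form $B$, such that:

- $\varphi$ is $B$-symmetric and $\gamma^*\varphi=\varepsilon(\gamma)\varphi$;
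- $\gamma_i$ acts as the identity on the fiber at $x_i$, for $1\le i\le k$;
- $\gamma_\infty$ acts on the fiber at $x_\infty$ with the eigenvalues of $\Theta$.

Equivariant versions of (H1)–(H3), including twists by a character, are developed in [13, 7]. We derive the version that we need.

**Proposition 1.** *The following hold:*

*i) Each $p\in\mathcal R$ determines a polystable symmetric pair, up to isomorphism.*

*ii) Every stable symmetric pair arises in this way.*

*iii) $p_l\to p$ in $\mathcal R$ if and only if, after smooth equivariant identifications preserving $B$ for large $l$, the corresponding pairs $(\bar\partial_l,\varphi_l)$ converge smoothly to that of $p$.*

*Proof.* i) Normalize $H_1=I$. The elements $\gamma_i\gamma_1$ generate $\ker\varepsilon$, and $\rho(\gamma_i\gamma_1)=H_i$. So $\rho(\Gamma_0)$ lies in the group generated by the $H_i$ and contains every $H_i^{|\Delta|}$. It therefore has the same invariant subspaces as the symmetric matrices $H_i$, and is semisimple.

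By (H1), evaluation at a point identifies the $\Gamma_0$-equivariant harmonic maps isometrically with a closed convex subset of $\mathrm{Sym}^+(n)$. The finite group $\Delta$ acts on them isometrically by $\Sigma\mapsto\rho(\gamma)\circ\Sigma\circ\gamma^{-1}$. Cartan's fixed point theorem gives a $\Gamma$-equivariant harmonic map $\Sigma$. Equivariance forces $\Sigma(x_i)=H_i$, so this map is unique.

The element $u(\gamma x)^{-1}\rho(\gamma)u(x)$ lies in $\hat O$. Let $\kappa(\gamma,x)$ be its $\mathrm O(n)$-component, and let $\Gamma$ act on $\mathbb D\times\mathbb C^n$ by $(x,v)\mapsto(\gamma x,\kappa(\gamma,x)v)$. Conjugation by $\vartheta$ acts as $+1$ on skew matrices and as $-1$ on symmetric ones. Hence this action preserves $d+A$ and multiplies $\psi$ by $\varepsilon$. It also preserves $B(v,w)=v^\top w$. Finally $\kappa(\gamma_i,x_i)=I$, and $\kappa(\gamma_\infty,x_\infty)$ is similar to $\Theta$ by Lemma 1 i).

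ii) The equation in (H2) is unchanged by $\varphi\mapsto-\varphi$. So the finite group $\Delta$ preserves the metric $h$ up to scale, and hence exactly. The form $B$ identifies $(V,\varphi)$ with $(V^*,\varphi^\top)$. By uniqueness, we can scale $h$ so that this identification is an isometry. Then $h(v,w)=B(v,\bar w)$ defines a real structure on $V$. It is preserved by $\Delta$ and $\nabla$, and $\varphi+\varphi^*$ is real and symmetric. The real flat connections $\nabla^\pm$ are dual to one another, and elements with $\varepsilon=-1$ interchange them.

Let $\hat G$ act on real frames on the right, with $\vartheta$ taking a frame to its $h$-dual. Choose a $\nabla^+$-parallel real frame $e$ on $\mathbb D$. Then $\gamma e=e\rho(\gamma)$, where $\rho(\gamma)$ is a constant element of $G$ or of $G\vartheta$ according as $\varepsilon(\gamma)$ is $1$ or $-1$. This defines a homomorphism $\rho$. The inverse Gram matrix of $e$ is a $\rho$-equivariant harmonic map, and the construction in i) applied to it returns the given pair. The conditions on the fibers say that $\rho(\gamma_i)$ is conjugate to $\vartheta$, and $\rho(\gamma_\infty)$ to $\Theta\vartheta^k$. So $\rho$ comes from a point of $\mathcal R$.

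iii) Let $p_l\to p$, and choose convergent tuples. Comparison with the equivariant maps $x\mapsto\sum_{\gamma\in\Gamma_0}\chi_0(\gamma^{-1}x)\rho_l(\gamma)\rho_l(\gamma)^\top$, for a fixed cutoff $\chi_0$, bounds the energies of the $\Sigma_l$. The Eells–Sampson estimate [11] then bounds their gradients, and the values $\Sigma_l(x_1)$ converge. Elliptic regularity and the uniqueness in i) give $\Sigma_l\to\Sigma$ smoothly on compact sets. Thus $A_l$, $\psi_l$ and $\kappa_l$ converge. For a cutoff with $\sum_{\gamma\in\Gamma}\chi(\gamma x)=1$, the matrices
$$
\sum_{\gamma\in\Gamma}\chi(\gamma x)\,\kappa(\gamma,x)^{-1}\kappa_l(\gamma,x)
$$
intertwine the two actions and tend to $I$. Their orthogonal polar factors are the required identifications.

Conversely, suppose that the pairs converge, and normalize $H_{1,l}=H_1=I$. By (H3), the traces of all words in the $H_{i,l}^{\pm|\Delta|}$ converge. So the tuples stay in a compact set, and any limit tuple has the same such traces as $(H_i)$. Tuples of real symmetric matrices with the same traces of all words are orthogonally similar. Hence $p_l\to p$. ∎

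## 3 The indices of a factorization

An *index vector* of a rotation $\Theta$, of any order, is a vector $a\in\mathbb R^n$ with
$$
a_1\ge\dots\ge a_n,\qquad a_{n+1-j}=-a_j,
$$
such that the $e^{2\pi\mathrm i a_j}$ are the eigenvalues of $\Theta$, with multiplicity. It is thus a choice of the rotation angles, measured in full turns. We call $a$ *admissible* if all its gaps satisfy
$$
a_j-a_{j+1}<b. \tag{2}
$$
The *defect* of an admissible $a$ is the number of integer triples $(i,j,r)$ with
$$
1\le i\le j<n,\qquad r\ge1,\qquad a_i+a_j-b<r<a_i+a_{j+1}. \tag{3}
$$
An admissible vector of defect zero is *rigid*. Each rotation has only finitely many admissible vectors.

For $t\in\frac1N\mathbb Z$, write $\mathcal O(t)$ for $\mathcal O_X(NtD)$ with its natural $\Delta$-action. From now on, *sections and cohomology groups are the $\Delta$-invariant ones*. The invariant direct image of $\mathcal O(t)$ is $\mathcal O_{\mathbb P^1}(\lfloor t\rfloor)$. Its sections are therefore the polynomials in $z$ of degree at most $t$, and
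$$
\dim H^1(\mathcal O(-t))=\#\{r\in\mathbb Z:0<r<t\}. \tag{4}
$$

Let $V_a=\bigoplus_j\mathcal O(a_j)$. Let $e_j$ be the meromorphic section $1$ of the $j$th summand, and put $B_a(e_i,e_j)=\delta_{i+j,n+1}$. Let $\mathcal M_a$ be the vector space of polynomial matrices $M(z)$ with
$$
M_{ij}=M_{n+1-j,\,n+1-i},\qquad \deg M_{ij}<a_i-a_j+b .
$$
Part i) of the next lemma is a form of Grothendieck's splitting theorem, cf. [21]. The argument for part ii) follows Rayan's for co-Higgs bundles [23].

**Lemma 2.** *The following hold:*

*i) Up to isomorphism, the symmetric pairs are exactly the $(V_a,M\omega)$ with form $B_a$, where $a$ is an index vector of $\Theta$ and $M\in\mathcal M_a$. The pair determines $a$.*

*ii) The set $\mathcal R_a$ of points of $\mathcal R$ with index vector $a$ is nonempty if and only if $a$ is admissible. If also $a\neq0$, it contains a point whose pair is stable.*

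*iii) Each nonempty $\mathcal R_a$ is connected.*

*Proof.* i) Off $D$ the stabilizers act trivially on the fibers, so there $V$ descends to the affine line. The sections of $V$ with poles only on $D$ thus form a free $\mathbb C[z]$-module, any basis of which frames $V$ off $D$. Let the basis elements $e_j$ have orders $Na_j$ along $D$. The sum of these orders is at most the order of $e_1\wedge\dots\wedge e_n$, which is independent of the basis. Choose a basis maximizing the sum.

The leading coefficients of the $e_j$ at $x_\infty$ are eigenvectors of $\gamma_\infty$, with eigenvalues $e^{\pm2\pi\mathrm i a_j}$ for a common sign. A minimal linear dependence among them would involve only indices $a_j$ congruent modulo $1$. If $a_i$ is the least of these, adding to $e_i$ a combination of the other $z^{a_j-a_i}e_j$ would raise its order. So the leading coefficients are independent, and $V\cong V_a$. The numbers
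$$
\nu_t=\dim H^0(V\otimes\mathcal O(-t))=\sum_j\#\{r\in\mathbb Z:0\le r\le a_j-t\} \tag{5}
$$
determine the $a_j$ up to order. Since $V\cong V^*$, they form an index vector.

Write $B=B_a(T\,\cdot\,,\cdot)$. The automorphism $T$ is $B_a$-symmetric and has constant characteristic polynomial. It therefore has a square root that is a polynomial in $T$, and this root carries $B$ to $B_a$. Finally, the entries of $\varphi/\omega$ are invariant and have no poles off $D$, so they are polynomials in $z$. A term $z^r\omega$ in position $(i,j)$ is holomorphic along $D$ exactly when $N(a_i-a_j-r+b)\ge1$. This is the degree bound defining $\mathcal M_a$.

ii) If $a_j-a_{j+1}\ge b$, then $e_1,\dots,e_j$ span a subbundle of positive degree that every $M\in\mathcal M_a$ preserves. This excludes polystability.

Let $a\ne0$ be admissible. The shift $M_0$, with $M_0e_j=e_{j+1}$ and $M_0e_n=0$, lies in $\mathcal M_a$. Its only proper nonzero invariant subbundles are the spans of $e_{j+1},\dots,e_n$, and these have negative degree. So the pair is stable, and Proposition 1 ii) applies. The vector $a=0$ occurs only for $\Theta=I$, and is realized by taking every factor equal to $I$.

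iii) Suppose that some $M\in\mathcal M_a$ gives a stable pair. Such $M$ then form a nonempty Zariski open set, which is connected and dense. By Proposition 1, its image in $\mathcal R_a$ is connected and dense.

It remains to treat $a=0$. If $k\ge5$, then $M_0+zE_{1n}$ is stable, where $E_{1n}$ is a matrix unit. Indeed, a subbundle of nonnegative degree in the trivial bundle is a constant subspace, and $M_0$ and $E_{1n}$ have no common proper nonzero invariant subspace. If $k=3$, the factors of any factorization of $I$ commute, and the powers $\Phi_i^t$ contract $\mathcal F_3(I)$ to a point. The case $k=4$ reduces to $k=3$ on normalizing $H_4=I$. In these last two cases $0$ is the only admissible vector, so $\mathcal R_0=\mathcal R$. ∎

Let $\mathfrak h$ and $\mathfrak m$ be the bundles of $B$-skew and $B$-symmetric endomorphisms of $V$. We twist the action on $\mathfrak m$ by $\varepsilon$, so that $\varphi\in H^0(\mathfrak m\otimes K_X)$.

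**Lemma 3.** *For a polystable symmetric pair with index vector $a$, the map*
$$
\mu:H^1(\mathfrak h)\to H^1(\mathfrak m\otimes K_X),\qquad \alpha\mapsto[\alpha,\varphi],
$$
*is onto, and the dimension of its kernel is the defect of $a$.*

*Proof.* By Serre duality, the cokernel is dual to $\{\eta\in H^0(\mathfrak m):[\varphi,\eta]=0\}$. Such an $\eta$ has constant rank. It also satisfies $\gamma_1^*\eta=-\eta$, while $\gamma_1$ acts trivially on the fiber at $x_1$. So $\eta(x_1)=0$, and hence $\eta=0$.

Division by $\omega$ identifies the $\varepsilon$-twist of $K_X$ with $\mathcal O(b-\frac1N)$. Therefore
$$
\mathfrak h\cong\bigoplus_{i<j}\mathcal O(-a_i-a_j),\qquad
\mathfrak m\otimes K_X\cong\bigoplus_{i\le j}\mathcal O\big(b-\tfrac1N-a_i-a_j\big).
$$
By (4), counting integers $r$,
$$
\dim H^1(\mathfrak h)=\sum_{i\le j<n}\#\{0<r<a_i+a_{j+1}\},
$$
$$
\dim H^1(\mathfrak m\otimes K_X)=\sum_{i\le j\le n}\#\{0<r\le a_i+a_j-b\}.
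$$
The terms with $j=n$ vanish, because $a_i+a_n\le0$. In view of (2), subtracting term by term counts the triples (3). ∎

## 4 Classification of the factorizations

Call $\Theta$ *regular* if $\Theta^2$ has $n$ distinct eigenvalues. Its index vectors then satisfy $a_i-a_j\notin\frac12\mathbb Z$ for $i\neq j$.

**Theorem 1.** *Let $n\ge2$ and $k\ge3$.*

*a) If $\Theta\in\mathrm{SO}(n)$ has finite order, the classes in $\mathcal F_k(\Theta)$ correspond bijectively to the rigid index vectors of $\Theta$. Precisely, each component of $\mathcal R$ contains $\mathcal R_a$ for exactly one rigid $a$.*

*b) There is an open dense set $\mathcal U_{n,k}\subset\mathrm{SO}(n)$ of full measure, consisting of regular rotations, on which the number of components of $\mathcal F_k(\Theta)$ equals the number of rigid index vectors of $\Theta$.*

*Proof.* a) We deform the holomorphic structure, in the manner of Atiyah and Bott [5]. Fix $p\in\mathcal R_a$, with pair $(V,\varphi)$. Let $\mathcal H$ be the space of invariant solutions of
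$$
\bar\partial\varphi'+[\alpha,\varphi']=0, \tag{6}
$$
where $\alpha$ is an $\mathfrak h$-valued $(0,1)$-form of Sobolev class $W^{2,2}$, and $\varphi'$ is an $\mathfrak m$-valued $(1,0)$-form of class $W^{3,2}$. The linearization at $(0,\varphi)$ is
$$
(\dot\alpha,\dot\varphi)\mapsto\bar\partial\dot\varphi+[\dot\alpha,\varphi],
$$
and it is onto by Lemma 3. So $(0,\varphi)$ has a neighborhood $\mathcal W\subset\mathcal H$ that is a connected complex Hilbert manifold. The classes $[\dot\alpha]$ of its tangent vectors at $(0,\varphi)$ make up $\ker\mu$. We extend $\nu_t$ to $\mathcal H$ as the dimension of the kernel of $\bar\partial+\alpha$ on $V\otimes\mathcal O(-t)$. These operators form a holomorphic Fredholm family, so $\nu_t$ is upper semicontinuous.

*Every component contains a rigid stratum.* Among the $\mathcal R_a$ in a given component, choose one that minimizes $\sum_{|t|\le nb}\nu_t$. Suppose that $a$ is not rigid. Then $a\neq0$, so we may take $p$ to be stable, and $\ker\mu\neq0$.

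Restrict $\alpha$ to a finite-dimensional space of smooth representatives of $H^1(\mathfrak h)$. The linearization remains onto. We thus obtain a smooth curve $(\alpha_s,\varphi_s)$ of smooth solutions through $(0,\varphi)$, with $[\dot\alpha]\ne0$. For small $s$ these are stable symmetric pairs. By Proposition 1 they give points in the component of $p$.

Since $\mathfrak h$ is a direct summand of $\operatorname{End}V$, some column $\dot\alpha e_j$ has nonzero class in $H^1(V\otimes\mathcal O(-a_j))$. If $\nu_{a_j}$ were constant for small $s$, the kernels would form a vector bundle. The section $e_j$ would then extend to a smooth family with $(\bar\partial+\alpha_s)e_j(s)=0$. Differentiating gives $\dot\alpha e_j=-\bar\partial\dot e_j$, a contradiction. So $\nu_{a_j}$ drops for some arbitrarily small $s$, while no other term of the finite sum increases. As $|a_j|\le nb$, this contradicts minimality.

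*A locally constant invariant.* For any $p$, let $\tau_t(p)$ be the minimum of $\nu_t$ on $\mathcal W$. The set where $\nu_t$ exceeds this minimum is a proper analytic subset of $\mathcal W$, and so is nowhere dense. Thus $\tau_t(p)$ is the minimum of $\nu_t$ on every nonempty open subset of $\mathcal W$. If $p_l\to p$, Proposition 1 iii) identifies the pair of $p_l$, for large $l$, with a point of $\mathcal W$. The same map identifies the two spaces $\mathcal H$ and their functions $\nu_t$. Hence $\tau_t(p_l)=\tau_t(p)$. So each $\tau_t$ is constant on the components of $\mathcal R$.

*Distinct rigid strata are separated.* Let $a$ be rigid. Consider the map into $\mathcal H$ that sends $(\xi,M)$ to the gauge transform of $(\bar\partial,M\omega)$ by $e^{\xi}$, where $\xi$ is a $W^{3,2}$ section of $\mathfrak h$ and $M\in\mathcal M_a$. Since $\ker\mu=0$, every tangent vector to $\mathcal W$ at $(0,\varphi)$ has $\dot\alpha$ exact. After subtracting an infinitesimal gauge transformation, it has the form $(0,\dot M\omega)$. So the map is a submersion at $(0,\varphi/\omega)$, and its image contains a neighborhood of $(0,\varphi)$. On this image $\nu_t$ is given by (5). Hence so is $\tau_t(p)$, and the component of $p$ determines $a$.

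b) By Hardt's triviality theorem [15], $\mathrm{SO}(n)$ has a finite semialgebraic partition such that the spaces $\mathcal F_k(\Theta)$ are homeomorphic to one another over each piece. Let $\mathcal U_{n,k}$ consist of the regular rotations interior to a piece. Its complement is semialgebraic and nowhere dense, and so has measure zero.

On $\mathcal U_{n,k}$ the number of components is locally constant. So is the number of rigid vectors, because (2) and (3) only compare differences $a_i-a_j$ with elements of $\frac12\mathbb Z$. For regular $\Theta$, the group $Z(\Theta)$ is generated by a torus and $-I$, so classes are components. By a), the two numbers agree at rotations of finite order, and these are dense. ∎

**Remark 1.** For $n=2$ every admissible vector is rigid, and (2) says that the total angle is less than $(k-2)\pi/2$. This agrees with the planar thresholds in [1]. In any even dimension, an index vector of $-I$ has middle gap at least $1$. So (2) requires $k\ge5$, which is Ballantine's bound.

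## 5 Counting the classes

Let $n\ge3$ and $k\ge5$, so that $b>1$. Call an index vector *ordinary* if $a_1+a_2\le1$. Its gaps are at most $1$, and (3) has no solutions, so it is rigid. Call all other rigid vectors *exotic*.

For $j\le m$ put $I_j=(a_j,\,a_{j+1}+b)$. Applying (3) to the gaps $j$ and $n-j$ shows that an admissible vector is rigid if and only if
$$
a_i-r\notin I_j\quad\text{and}\quad b-a_i+r\notin I_j\qquad(1\le i\le j\le m,\ \ r=1,2,\dots). \tag{7}
$$

This suggests a *greedy rule*. Take disjoint sets $S_1,\dots,S_m$, each of the form $\{\sigma,b-\sigma\}+\mathbb Z$ and none containing $b/2$. Start with $y_m=b/2$ if $n$ is even, and with $y_m=b$ if $n$ is odd. For $j=m,\dots,1$, let $a_j$ be the largest number below $y_j$ that lies in a set not yet used. Mark that set as used, and put $y_{j-1}=a_j+b$. Complete $a$ by the symmetry $a_{n+1-j}=-a_j$.

**Lemma 4.** *The following hold:*

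*i) The greedy rule produces a rigid vector with all gaps in $[b-1,b)$.*

*ii) Every exotic vector has all gaps in $[b-1,b)$.*

*Proof.* i) The sets are periodic, so $y_j-1\le a_j<y_j$. For even $n$, their symmetry about $b/2$ also gives $a_m\ge(b-1)/2$. This proves the claim on the gaps. By construction, $I_j$ misses the sets containing $a_1,\dots,a_j$; for the middle gap we use the symmetry again. So (7) holds.

ii) Suppose that $a_1+a_{j+1}>1$. By rigidity, the interval $(a_1+a_j-b,\,a_1+a_{j+1})$ lies between two consecutive positive integers. Hence
$$
a_j-a_{j+1}\ge b-1,\qquad a_1+a_j\ge b+1 .
$$
Taking $j=1$ gives $2a_1\ge b+1>2$. The first inequality therefore holds whenever $a_{j+1}\ge0$. By symmetry, only the middle gap $2a_m$ for even $n$ remains. If $a_1-a_m>1$, the same argument applies to it. Otherwise $2a_m\ge2a_1-2\ge b-1$. ∎

**Theorem 2.** *Let $n\ge3$, $k\ge5$ and $\ell=\lfloor(k-3)/2\rfloor$.*

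*a) If $k$ is even and $\Theta\in\mathcal U_{n,k}$, then $\mathcal F_k(\Theta)$ has exactly three components.*

*b) If $k$ is odd and $n=4q^2+2$, then $\mathcal F_k(\Theta)$ has at least $2^{q-1}$ components for all $\Theta$ in a nonempty open subset of $\mathrm{SO}(n)$.*

*c) If $n$ is even, then $\mathcal F_k(-I)$ has two classes when $k\equiv1,2\pmod 4$, and one otherwise.*

*d) $\mathcal F_k(I)$ has three classes when $(n-1)\ell$ is even and greater than $2$, and two otherwise.*

*Proof.* By Theorem 1, it suffices to count rigid vectors.

a) Let the angles of $\Theta$ be $2\pi\theta_i$, with $\frac12>\theta_1>\dots>\theta_m>0$. There are exactly two ordinary vectors. Their positive halves are
$$
(\theta_1,\theta_2,\dots,\theta_m)\quad\text{and}\quad(1-\theta_1,\theta_2,\dots,\theta_m).
$$
Since $b\ge2$ is an integer, the greedy rule applies to $S_i=\pm\theta_i+\mathbb Z$. It yields a rigid index vector of $\Theta$ with $a_1+a_2\ge a_1-a_2\ge1$. Regularity excludes $a_1+a_2=1$, so this vector is exotic.

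Conversely, let $a$ be exotic. By Lemma 4 its gaps are at least $b-1\ge1$, and each $I_j$ has length at most $1$. Fix $i\le j\le m$. For integers $r\ge0$, the number $a_i+r$ either equals $a_j$ or is at least $a_j+1$. Together with (7), this shows that $I_j$ misses $a_i+\mathbb Z$.

If $a_{j+1}\ge0$, then $a_j\ge b-1\ge b/2$, so $b-a_i-r\le a_j$ for $r\ge0$. Together with (7), this shows that $I_j$ misses $-a_i+\mathbb Z$. For the middle gap the same conclusion follows from the symmetry of $I_m$ about $b/2$. So each $a_j$ is the greedy choice, and the exotic vector is unique.

b) Here $m=2q^2+1$ and $b\in\frac12+\mathbb Z$. Fix $0<c_1<\dots<c_m<\frac14$. For a word $s\in\{\pm1\}^m$, apply the greedy rule to
$$
S_i=\tfrac b2+\tfrac{1-s_i}4\pm c_i+\mathbb Z .
$$
Distinct words give distinct rigid vectors. The number chosen from $S_i$ is congruent modulo $1$ to $\frac b2+\frac{1-s_i}4-\delta_ic_i$, for some sign $\delta_i$. Reversing both $s_i$ and $\delta_i$ negates this number modulo $1$. So the spectrum of the corresponding rotation depends only on the word $(s_i\delta_i)$, and the rotation is regular. We will find $2^{q-1}$ words $s$ with the same $(s_i\delta_i)$. The number of rigid vectors is locally constant at regular rotations, so this proves the claim.

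As a real number descends from $b/2$, its distance to the lattice $\frac b2+\frac12\mathbb Z$ sweeps $[0,\frac14]$ back and forth. Picture this as a head sweeping across the word, whose $i$th letter sits at $c_i$. Give the head the state $+$ when the nearest lattice point lies in $\frac b2+\mathbb Z$, and the state $-$ otherwise. The greedy rule then reads as follows.

- The head starts at the left end, in state $+$.
- Its state flips when it turns at the right end, but not when it turns at the left end.
- When it meets a letter equal to its state, it deletes the letter, flips its state, and continues in the same direction. This is the jump by $b$.
- $\delta_i=+1$ exactly when letter $i$ is deleted on a rightward sweep.

On crossing a nonempty run of equal letters, the head therefore deletes the first letter it meets if its state agrees, and deletes nothing otherwise. In both cases it leaves in the state opposite to the run.

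Put $w_j=2(q+1-j)$. Choose $\beta_2,\dots,\beta_q\in\{0,1\}$ freely, and set $\beta_{q+1}=0$. Let $s$ consist of $q$ runs of alternating sign, the first positive, with lengths
$$
L_1=1+w_1-\beta_2,\qquad L_j=2w_j+\beta_j-\beta_{j+1}\quad(2\le j\le q).
$$
These lengths add up to $m$.

Run $1$ loses a letter on the first rightward sweep and on no later one, since the head thereafter always enters it from the left in state $-$. Apart from this, as long as the surviving runs form an initial segment, each loses one letter on every sweep, with a single exception. If the last surviving run is exhausted on a rightward sweep, its left neighbor is skipped on the return.

Since $w_{j-1}=w_j+2$, descending induction on $j$ shows that the runs are exhausted from right to left. Run $j\ge2$ is exhausted on leftward sweep number $w_j$ if $\beta_j=0$, and on rightward sweep number $w_j+1$ if $\beta_j=1$. The numbers of deletions are thus:

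| | rightward | leftward |
|---|---|---|
| run $1$ | $1$ | $w_1-\beta_2$ |
| run $j\ge2$ | $w_j+\beta_j$ | $w_j-\beta_{j+1}$ |

Within a run, the letters deleted on rightward sweeps are the leftmost ones. So $(s_i\delta_i)$ begins with $+$ and has runs of lengths
$$
1,\quad w_1+w_2,\quad\dots,\quad w_{q-1}+w_q,\quad w_q .
$$
These do not depend on the $\beta_j$.

c, d) For $\Theta=\pm I$ all sums $a_i+a_j$ and all gaps are integers, and $\ell$ is the only integer in $[b-1,b)$. By Lemma 4, the only possible exotic vector is
$$
a^*=\tfrac{\ell}2\,(n-1,\ n-3,\ \dots,\ 1-n).
$$
It is rigid, because each interval in (3) has an integer endpoint and length at most $1$. It is an index vector of $(-1)^{(n-1)\ell}I$, and it is ordinary only when $n=3$ and $\ell=1$. The ordinary vectors of $I$ are $0$ and $(1,0,\dots,0,-1)$. The only ordinary vector of $-I$ is $(\frac12,\dots,\frac12,-\frac12,\dots,-\frac12)$. Finally, $\ell$ is odd exactly when $k\equiv1,2\pmod4$. ∎

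In Ballantine's extreme case both classes can be written down. Let $R$ be the planar rotation by $2\pi/5$, and let $P=\operatorname{diag}(\lambda,1/\lambda)$ with $\lambda+1/\lambda=3+\sqrt5$. Then $PR$ has determinant $1$ and trace $2\cos(\pi/5)$, so $(PR)^5=-I$. Equivalently,
$$
-I_2=\Phi_1\Phi_2\Phi_3\Phi_4\Phi_5,\qquad \Phi_i=R^{i-1}PR^{1-i}.
$$
By (2), this factorization has index vector $(\frac12,-\frac12)$.

For even $n\ge4$, it gives two factorizations of $-I_n$. The first is the direct sum of $n/2$ copies, a plane-by-plane construction of the kind used in [1]. The second lets the $\Phi_i$ act on binary forms of degree $n-1$, in the basis $\binom{n-1}{j}^{1/2}x^jy^{n-1-j}$. Both representations of $\mathrm{GL}(2,\mathbb R)$ commute with transposition. They therefore preserve positivity and carry harmonic maps to harmonic maps. The resulting bundles are the corresponding direct sum and symmetric power of $\mathcal O(\frac12)\oplus\mathcal O(-\frac12)$, whose index vectors are the two rigid vectors of $-I_n$.

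Consequently, *these two factorizations cannot be deformed into one another, and every five-factor factorization of $-I_n$ can be deformed into one of them, up to an orthogonal change of basis.*

## 6 Concluding remarks

For a rotation of finite order, every schedule of gradient flows has an index vector. This vector refines the rotation angles by assigning each a definite number of full turns. The number of factors limits its gaps through (2), and the vectors that survive all small perturbations are the rigid ones. These label the classes.

Our results have two limits. They do not cover rotations of infinite order in the null set $\mathrm{SO}(n)\setminus\mathcal U_{n,k}$, nor matrices that are not orthogonal. Parabolic Higgs bundles [8] are the natural tool for both. In addition, the index vector is defined through a harmonic map. It would be useful to have a direct algebraic formula for the class of a factorization in terms of its factors.
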